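\documentclass{amsart}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\BP}{{\mathbb P}}
\newcommand{\BQ}{{\mathbb Q}}
\newcommand{\BE}{{\mathbb E}}
\newcommand{\hS}{\widehat S}
\newcommand{\hD}{\widehat D}
\DeclareMathOperator{\artanh}{artanh}

\title[Large deviations for a limit order book]{Large deviations for a Markov limit order book: crashes, wide spreads, and the probability of clearing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the Stigler--Luckock model of a limit order book the best quotes are asymptotically confined between two thresholds. We ask how likely they are to be found elsewhere at a late time. For unit orders, equal arrival rates, an empty initial book, and arbitrary price densities bounded above and below, we determine this probability up to a polynomial factor. We do the same jointly with the upper tail of the traded volume, and we describe the book conditioned on the rare event. The proofs rest on an explicit family of order books related to one another by a change of measure of product form. When bids and asks have the same price distribution, the probability that the first $2n$ orders all match one another is $(e\lambda/2)^{2n}$ up to a polynomial factor, where $\lambda=0.6627\ldots$ is the Laplace limit.
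\end{abstract}

\maketitle

\section{Introduction.}

A limit order book (LOB) holds the unmatched offers to buy (\emph{bids}) and to sell (\emph{asks}) a commodity. In the model of Stigler~\cite{Stigler} and Luckock~\cite{Luckock}, orders of unit size arrive in Poisson streams with independent prices. A new order trades with the best order on the other side if their prices are compatible, and otherwise waits. Kelly and Yudovina~\cite{KY} proved that this market selects its own trading range. There are thresholds $\kappa_b<\kappa_a$ such that, after a finite random time $T_0$, the highest bid stays above $\kappa_b-\epsilon$ and the lowest ask stays below $\kappa_a+\epsilon$.

The finiteness of $T_0$ comes from a 0--1 law, which does not say how far the thresholds can be relied upon. By time $t$ the number of bids waiting below $\kappa_b$ should be of order $t$, and the price can crash only if a positive fraction of them have been traded. How likely is this, and what has the market been doing when it happens? At the extreme, how likely is it that every order so far has found a partner?

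There is little reason to expect explicit answers. The state of the process is a pair of measures, and no formula is known even for the joint equilibrium law of the two best quotes~\cite{KY,Swart}. We shall see that the exponential rates can nevertheless be computed exactly, for all price densities bounded above and below.

As an example, let bids and asks each arrive at unit rate, with prices uniform on $(0,1)$, into an empty book. The thresholds are then $\kappa\approx0.218$ and $1-\kappa$. For $1-2\kappa<w\le1$, the probability that the spread at time $t$ is at least $w$ decays exponentially in $t$ with rate
\begin{equation}\label{eq:spread}
1+w-\sqrt{s^2-w^2}\,\exp\Big(\frac{s^2-w}{s^2-w^2}\Big),
\end{equation}
where $s>1$ is the unique solution of
\begin{equation}\label{eq:s}
\artanh\frac ws=\frac{s(s^2-w)}{s^2-w^2}.
\end{equation}
Setting $s=1$ in \eqref{eq:s} recovers the equation for $1-2\kappa$. The case $w=1$ is that of an empty book. Here $s\tanh s=1$, so $\lambda=\sqrt{s^2-1}\approx0.6627$ is the Laplace limit, familiar from Kepler's equation~\cite{Finch}, and the rate is $2-e\lambda\approx0.198$.

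The reason for the solvability is simple to describe. Let $D(z)$ be the arrival rate of bids above $z$, and $S(z)$ that of asks below $z$. An ask that waits at $z$ and is later matched contributes the factor $S'(z)D(z)$ to the likelihood of the path of the book, and a bid contributes $-D'(z)S(z)$. Two markets therefore give the same weight to every completed trade if
\[
\hD\hS'=DS',\qquad \hS\hD'=SD'.
\]
Adding these equations gives $\hD\hS=DS+c$, after which they can be integrated. We call the resulting markets \emph{conjugate}. Each rare event that we study is realized through a conjugate market whose own thresholds lie where the event needs them. The condition that locates those thresholds turns out to be exactly the condition that $c$ give the best bound.

The model was rediscovered by Pla\v ckov\'a~\cite{Plackova} and Yudovina~\cite{Yudovina}. Luckock~\cite{Luckock} computed the thresholds assuming stationarity, and \cite{KY} justified the computation by fluid limits. Swart~\cite{Swart} characterized positive recurrence of the model restricted to an interval, using linear functionals of the book. His is the work closest to ours in method: the martingales of Section~\ref{sec:mart} are his functionals, written for a conjugate market. Large deviations have been studied in other order book models by Guo, Ruan and Zhu~\cite{GRZ}, who follow the queues at the best quotes, and by Rojas, Logachov and Yambartsev~\cite{RLY}, for whom the spread is itself a Markov chain. Change of measure is the standard approach to such problems~\cite{SW}. As far as we know, the conjugate family is new, and no exact large deviation rate has been found before for the present model.

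Section~\ref{sec:model} states the results. Section~\ref{sec:prelim} constructs the conjugate books, and Section~\ref{sec:proofs} contains the main proofs. In Section~\ref{sec:disc} we look more closely at a crash, and say what remains open.

\section{Model and results.}\label{sec:model}

We work with the continuous LOB of \cite{KY}. Its state is a pair $(B_t,A_t)$ of counting measures, which record the prices of the waiting bids and asks.

\noindent{\bf Initial state:} The book is empty at time $0$.

\noindent{\bf Arrivals:} Bids and asks form independent Poisson streams, each of rate $1$. Prices are independent, with distribution functions $F_b$ and $F_a$ on $(0,1)$. The densities $f_b$ and $f_a$ are bounded above and bounded away from $0$.

\noindent{\bf Matching:} Let $\beta_t$ be the highest bid and $\alpha_t$ the lowest ask, with $\beta_t=0$ if there are no bids and $\alpha_t=1$ if there are no asks. A bid arriving at or above the lowest ask removes that ask; any other bid joins the book. Asks are treated symmetrically. We write $N_t$ for the number of trades up to time $t$.

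These assumptions are in force throughout. Put
\[
D=1-F_b,\qquad S=F_a,\qquad G_c=DS+c.
\]
A \emph{window} is an interval $(q,r)$ with $0\le q<r\le1$. Define $K(q,r)>0$ by
\begin{equation}\label{eq:K}
K(q,r)^2=\inf_c\ G_c(q)\exp\Big(\int_q^r\frac{Df_a}{G_c}\Big),
\end{equation}
where $c$ runs over the real numbers for which $G_c>0$ on $[q,r]$. The first-order condition in \eqref{eq:K} is
\begin{equation}\label{eq:crit}
\frac1{G_c(q)}=\int_q^r\frac{Df_a}{G_c^2}.
\end{equation}
By Lemma~\ref{lm:crit} below, exactly one window with $D(q)=S(r)$ satisfies \eqref{eq:crit} with $c=0$. We call it $(\kappa_b,\kappa_a)$, and put $V_0=D(\kappa_b)$. This is Luckock's condition for the thresholds, in the form given in \cite[Section 1.5]{Swart}. Remark~\ref{rem:thresholds} confirms that these are the thresholds of \cite{KY}.

For $W>0$, $x,y\in[0,1]$ and $V\ge0$, let
\begin{align*}
J(q,r,W)&=D(q)+S(r)-2W+2W\log\frac{W}{K(q,r)},\\
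I(x,y,V)&=\inf\{J(q,r,W):\ q\le x,\ r\ge y,\ q<r,\ W\ge V\}.
\end{align*}
In particular, $I(x,y,0)$ is the infimum of $D(q)+S(r)-2K(q,r)$ over windows with $q\le x$ and $r\ge y$. The event of interest is
\[
E_t=\{\beta_t\le x,\ \alpha_t\ge y,\ N_t\ge Vt\}.
\]
Taking $x=1$, $y=0$ or $V=0$ removes the corresponding constraint. We call $(x,y,V)$ \emph{typical} if $x\ge\kappa_b$, $y\le\kappa_a$ and $V\le V_0$.

Our first theorem gives the probability of $E_t$, and the second describes how $E_t$ occurs.

\begin{theorem}[Rates]\label{thm:rate}
Fix $x,y\in[0,1]$ and $V\ge0$, and write $I=I(x,y,V)$.
\begin{enumerate}
\item For every $t\ge0$, $\BP(E_{t'}\text{ occurs for some }t'\ge t)\le e^{-It}$.
\item There is $C<\infty$ such that $\BP(E_t)\ge t^{-C}e^{-It}$ for all large $t$.
\item If $(x,y,V)$ is typical, then $I=0=J(\kappa_b,\kappa_a,V_0)$. Otherwise $I>0$, and the infimum defining $I$ is attained at a unique triple $(q,r,W)$.
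\end{enumerate}
\end{theorem}

\begin{theorem}[The conditioned book]\label{thm:cond}
Let $(q,r,W)$ be the minimizing triple in Theorem~\ref{thm:rate}(3), taken to be $(\kappa_b,\kappa_a,V_0)$ in the typical case. Then \eqref{eq:crit} has a unique solution $c$, which is $0$ in the typical case and positive otherwise. Let
\[
\hD(z)=W\exp\Big(-\int_q^z\frac{Sf_b}{G_c}\Big),\qquad
\hS(z)=W\exp\Big(-\int_z^r\frac{Df_a}{G_c}\Big).
\]
Let $\BQ$ be the law of the LOB in which bids priced in $[z,1]$ arrive at rate $\hD(z)$ for $z\ge q$, asks priced in $[0,z]$ arrive at rate $\hS(z)$ for $z\le r$, and bids below $q$ and asks above $r$ arrive as in the original model. There is $C<\infty$ such that the following hold for all large $t$.
\begin{enumerate}
\item For every event $\Gamma$ determined by the path of the book on $[0,t]$, we have $\BP(\Gamma\mid E_t)\le t^C\,\BQ(\Gamma)$.
\item Conditionally on $E_t$, with probability at least $1-1/t$, each of
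\[
|B_{t'}(0,z]-t'F_b(z\wedge q)|,\qquad |A_{t'}[z,1)-t'(1-F_a(z\vee r))|,\qquad |N_{t'}-Wt'|
\]
is at most $C\sqrt{t\log t}$, simultaneously for all $t'\le t$ and $z\in[0,1]$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Leaving the trading range]\label{cor:range}\leavevmode
\begin{enumerate}
\item Let $0<\epsilon\le\min(\kappa_b,1-\kappa_a)$ and $T_0=\sup\{t:\beta_t\le\kappa_b-\epsilon\text{ or }\alpha_t\ge\kappa_a+\epsilon\}$. Then
\[
\log\BP(T_0>t)=-t\min\{I(\kappa_b-\epsilon,0,0),\,I(1,\kappa_a+\epsilon,0)\}+O(\log t).
\]
\item An extra bid placed at time $t$ at a price $x\in(0,\kappa_b)$ is eventually matched with probability $\exp(-tI(x,0,0)+O(\log t))$.
\item The pair $(\beta_t,\alpha_t)$ satisfies a large deviation principle on $\{0\le x\le y\le1\}$, with speed $t$ and rate function $I(x,y,0)$.
\item Let $p_n$ be the probability that the book is empty just after the $n$th arrival. There is $C<\infty$ such that $n^{-C}K(0,1)^n\le p_n\le K(0,1)^n$ for all large even $n$.
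\end{enumerate}
\end{corollary}

\begin{corollary}[Uniform prices]\label{cor:unif}
Let $f_a=f_b=1$, write $\kappa=\kappa_b$, and let $1-2\kappa<w\le1$. Let $s>1$ be the unique solution of \eqref{eq:s}, and put
\[
K_w=\tfrac12\sqrt{s^2-w^2}\,\exp\Big(\frac{s^2-w}{s^2-w^2}\Big).
\]
\begin{enumerate}
\item $\log\BP(\alpha_t-\beta_t\ge w)=-t(1+w-2K_w)+O(\log t)$.
\item If $w<1$ and $V=(s^2-w^2)/(2-2w)$, then $I(1,0,V)=1+w-2V+2V\log(V/K_w)$.
\item $K(0,1)=e\lambda/2$, where $\lambda$ is the Laplace limit. This holds whenever $f_a=f_b$.
\end{enumerate}
\end{corollary}

\subsection{Notation.}
Integrals written without a variable are with respect to Lebesgue measure on prices, and identities between derivatives in the price hold almost everywhere. We let $m$ be the price at which $D(m)=S(m)$. Constants may depend on the densities and on $x,y,V$, and $C$ may change from line to line. We shall often use
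\begin{equation}\label{eq:G'}
G_c'=Df_a-Sf_b.
\end{equation}

\section{Preliminary results: conjugate books.}\label{sec:prelim}

We need one earlier result. It is deterministic, and so applies to any sequence of arrivals.

\begin{lemma}[{\cite[Lemma 3.1]{KY}}]\label{lm:one}
Suppose two books receive the same orders, and the first starts with one extra bid. Then at every later time it differs from the second by one extra bid or by one missing ask. The same holds with bids and asks exchanged.
\end{lemma}

Consequently, deleting $k$ orders from the arrival sequence changes each later state by at most $k$ orders.

The next lemma collects the facts about \eqref{eq:K} and \eqref{eq:crit}. Given a window and a number $c$ with $G_c>0$ on $[q,r]$, define
\begin{equation}\label{eq:phipsi}
\phi(z)=\int_z^r\frac{Df_a}{G_c^2},\qquad \psi(z)=\int_q^z\frac{Sf_b}{G_c^2},\qquad q\le z\le r.
\end{equation}

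\begin{lemma}[Critical windows]\label{lm:crit}\leavevmode
\begin{enumerate}
\item The function $1/G_c-\phi-\psi$ is constant on $[q,r]$, and vanishes if and only if \eqref{eq:crit} holds.
\item For each window, the infimum in \eqref{eq:K} is positive. Equation \eqref{eq:crit} has at most one solution $c$, and a solution attains the infimum.
\item Exactly one window with $0<q<r<1$ and $D(q)=S(r)$ satisfies \eqref{eq:crit} with $c=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), differentiate using \eqref{eq:G'}, and evaluate at $q$.

For (2), let $h(z)=\exp\int_q^z Df_a/G_c$. By \eqref{eq:G'}, $h/G_c$ is increasing, so $h'\ge Df_a/G_c(q)$. Hence $G_c(q)h(r)\ge\int_q^rDf_a$, a positive bound independent of $c$. Now put $L(c)=\log(G_c(q)h(r))$, so that \eqref{eq:crit} reads $L'(c)=0$. At such a point, (1) gives $1/G_c(q)=\phi(q)$ and $1/G_c>\phi$ on $(q,r]$. Therefore
\[
L''(c)=-\frac1{G_c(q)^2}+2\int_q^r\frac{-\phi'}{G_c}>-\phi(q)^2-2\int_q^r\phi\phi'=0.
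\]
Every critical point of $L$ is thus a strict local minimum. Since $L$ is defined on an interval, there is at most one, and it is a global minimum.

For (3), the windows with $D(q)=S(r)$ form a nested family growing from the point $m$ to $(0,1)$. Along this family, with $c=0$, the quantity $\phi(m)+\psi(m)$ increases strictly and continuously from $0$. It tends to infinity because $\int_0^m f_b/(D^2S)=\infty$. So it equals $1/G_0(m)$ exactly once.
\end{proof}

We now define the conjugate demand and supply. For $\theta=(c,a,b)$ with $c\ge0$ and $a,b>0$, put
\begin{equation}\label{eq:conj}
\hS(z)=a\exp\Big(\int_m^z\frac{Df_a}{G_c}\Big),\qquad
\hD(z)=b\exp\Big(\int_z^m\frac{Sf_b}{G_c}\Big),\qquad
\zeta=\frac{ab}{G_c(m)}.
\end{equation}
When $c=0$ these are constant multiples of $S$ and $D$, and $\theta_0=(0,S(m),D(m))$ gives the original market. Let $u=\zeta S/\hS$ and $v=\zeta D/\hD$. From \eqref{eq:G'} we obtain
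\begin{equation}\label{eq:ident}
\hS\hD=\zeta G_c,\qquad \hS'=vf_a,\qquad \hD'=-uf_b,\qquad uv=\zeta\,\frac{G_0}{G_c}.
\end{equation}
If $c>0$, then $(\log u)'=cf_a/(SG_c)$, so $u$ increases strictly from $u(0)=0$. Similarly $v$ decreases strictly to $v(1)=0$.

Fix $x,y,V$, and define
\begin{equation}\label{eq:Psi}
\Psi(\theta)=\min_{0\le q\le x}(D-\hD)(q)+\min_{y\le r\le1}(S-\hS)(r)+V\log\zeta.
\end{equation}
Suppose $c>0$. Since $(D-\hD)'=(u-1)f_b$ and $(S-\hS)'=(1-v)f_a$, the minimizers $q$ and $r$ are unique, and
\begin{equation}\label{eq:signs}
u<1\text{ on }[0,q),\qquad u>1\text{ on }(q,x],\qquad v>1\text{ on }[y,r),\qquad v<1\text{ on }(r,1].
\end{equation}
We do not yet assume that $q<r$. Let $\tilde u$ equal $1$ on $(0,q]$ and $u$ on $(q,1)$, and let $\tilde v$ equal $v$ on $(0,r)$ and $1$ on $[r,1)$.

The \emph{conjugate book} is the LOB in which bids arrive with intensity $\tilde uf_b$ and asks with intensity $\tilde vf_a$, together with bids at price $1$ at rate $\hD(1)$ and asks at price $0$ at rate $\hS(0)$. Denote its law by $\BQ$. Its total arrival rate is $2-\Delta$, where
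\[
\Delta=(D-\hD)(q)+(S-\hS)(r).
\]

\begin{lemma}[Change of measure]\label{lm:tilt}
Let $c>0$ and $\zeta\ge1$. On the $\sigma$-field generated by the path of the book up to time $t$, $\BP$ has a density $Z_t$ with respect to $\BQ$, with the following properties.
\begin{enumerate}
\item $Z_t=0$ if an order at price $0$ or $1$ has joined the book by time $t$.
\item $Z_t\le e^{-\Psi(\theta)t}$ on $E_t$.
\item $Z_t=e^{-\Delta t}\zeta^{-N_t}$ if every order removed from the book by time $t$ was priced in $(q,r)$, the remaining bids lie in $(0,q]$, and the remaining asks lie in $[r,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under both laws the book is a Markov jump process with a constant total jump rate, namely $2$ and $2-\Delta$. Under $\BP$, a bid joins at $z<\alpha$ with intensity $f_b(z)$, and the highest bid is removed at rate $S(\beta)$. Under $\BQ$ the corresponding rates are $\tilde u(z)f_b(z)$ and $\tilde S(\beta)$, where $\tilde S(z)=\hS(0)+\int_0^z\tilde vf_a$. The rates for asks are analogous, with $\tilde D(z)=\hD(1)+\int_z^1\tilde uf_b$.

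The only further jumps under $\BQ$ are those in (1), and they have rate $0$ under $\BP$. On paths without such jumps, the ratio of the densities of the jump times and successive states is
\[
Z_t=e^{-\Delta t}
\prod_{\text{bids joined}}\frac1{\tilde u(z)}\
\prod_{\text{asks joined}}\frac1{\tilde v(z)}\
\prod_{\text{bids removed}}\frac{S(z)}{\tilde S(z)}\
\prod_{\text{asks removed}}\frac{D(z)}{\tilde D(z)},
\]
where $z$ is the price of the order concerned.

By \eqref{eq:signs}, $\tilde u\ge u$ and $\tilde v\ge v$. Hence $\tilde S\ge\hS$, with equality on $[0,r]$, and $\tilde D\ge\hD$, with equality on $[q,1]$. Each trade removes one order that joined earlier. If that order is a bid at $z$, its two factors multiply to
\[
\frac{S(z)}{\tilde u(z)\tilde S(z)}\le\frac{S(z)}{u(z)\hS(z)}=\frac1\zeta,
\]
with equality when $q<z<r$. The same bound holds for an ask.

A bid still in the book contributes $1/\tilde u(z)$, which is $1$ for $z\le q$ and at most $1$ for $z\le x$; asks are similar. This proves (3). It also shows that $Z_t\le e^{-\Delta t}\zeta^{-N_t}\le e^{-\Delta t}\zeta^{-Vt}$ on $E_t$, which is (2).
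\end{proof}

\section{Proof of main results.}\label{sec:proofs}

Lemma~\ref{lm:tilt} gives $\BP(E_t)\le e^{-\Psi(\theta)t}$ whenever $c>0$ and $\zeta\ge1$. We must show that the best of these bounds is sharp. The argument has three parts.
\begin{enumerate}
\item We maximize $\Psi$. The first-order conditions say that $(q,r)$ satisfies Luckock's condition for the conjugate book.
\item That condition gives a planar martingale which controls the orders inside $(q,r)$.
\item By steering the martingale, we show that under $\BQ$ these orders clear among themselves with at least polynomially small probability. On that event $Z_t$ is known exactly.
\end{enumerate}

\subsection{The optimal conjugate book.}

Let $\Theta$ be the set of $\theta=(c,a,b)$ with $c\ge0$, $a,b>0$ and $\zeta\ge1$.

\begin{proposition}[Duality]\label{prop:dual}
There are $\theta\in\Theta$, a window $(q,r)$ with $q\le x$ and $r\ge y$, and $W\ge V$, such that \eqref{eq:crit} holds and
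\begin{equation}\label{eq:opt}
\hD(q)=\hS(r)=W,\qquad W\log\zeta=V\log\zeta,\qquad \Psi(\theta)=\max_\Theta\Psi=J(q,r,W)=I.
\end{equation}
In the typical case we may take $\theta=\theta_0$ and $(q,r,W)=(\kappa_b,\kappa_a,V_0)$, and $I=0$. Otherwise $c>0$ and $I>0$, the points $q,r$ are the minimizers in \eqref{eq:Psi}, and $(q,r,W)$ is the only triple attaining $I$.
\end{proposition}

\begin{proof}
{\bf Step 1: $\Psi\le I$.} For $c>0$ and any window, \eqref{eq:conj} and \eqref{eq:ident} give
\begin{equation}\label{eq:prod}
\hD(q)\hS(r)=\zeta\,G_c(q)\exp\Big(\int_q^r\frac{Df_a}{G_c}\Big)\ge\zeta K(q,r)^2.
\end{equation}
The functions $\hS$ and $\hD$ depend continuously on $\theta$ in the uniform norm. This includes $c=0$, because monotone functions converging pointwise on $[0,1]$ to a continuous limit converge uniformly. So $\Psi$ is continuous, and the inequality in \eqref{eq:prod} extends to $c=0$.

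For $\theta\in\Theta$ and any triple allowed in the definition of $I$, the inequality of arithmetic and geometric means now gives
\begin{equation}\label{eq:weak}
\Psi(\theta)\le(D-\hD)(q)+(S-\hS)(r)+V\log\zeta
\le D(q)+S(r)-2\sqrt\zeta K(q,r)+W\log\zeta\le J(q,r,W).
\end{equation}
The last inequality is an equality exactly when $W=\sqrt\zeta K(q,r)$.

In the typical case, Lemma~\ref{lm:crit}(2) gives $K(\kappa_b,\kappa_a)=V_0$. Hence $J(\kappa_b,\kappa_a,V_0)=0=\Psi(\theta_0)$, and we are done. From now on assume that $(x,y,V)$ is not typical.

{\bf Step 2: derivatives.} For fixed $q,r,V$ let $\Phi_{q,r,V}(\theta)=(D-\hD)(q)+(S-\hS)(r)+V\log\zeta$. In the coordinates $(c,a,\zeta)$, with $b=\zeta G_c(m)/a$, we have
\begin{gather}
a\,\partial_a\Phi=\hD(q)-\hS(r),\qquad \zeta\,\partial_\zeta\Phi=V-\hD(q),\label{eq:d1}\\
\partial_c\Phi=\hD(q)\Big(\int_q^m\frac{Sf_b}{G_c^2}-\frac1{G_c(m)}\Big)+\hS(r)\int_m^r\frac{Df_a}{G_c^2}.\label{eq:d2}
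\end{gather}
If $\hD(q)=\hS(r)=W$, then by \eqref{eq:G'}, whatever the order of $q,r,m$,
\begin{equation}\label{eq:d3}
\partial_c\Phi=W\Big(\int_q^r\frac{Df_a}{G_c^2}-\frac1{G_c(q)}\Big).
\end{equation}
For $c>0$ these derivatives are jointly continuous in $(\theta,q,r)$, and the minimizers in \eqref{eq:Psi} are unique. By the envelope theorem, $\Psi$ is differentiable there, and its gradient is that of $\Phi$ at the minimizers.

{\bf Step 3: the maximum exists.} Taking $q=0$ and $r=1$ in \eqref{eq:Psi} gives
\begin{equation}\label{eq:coer}
\Psi\le2-\hD(0)-\hS(1)+V\log\zeta\le2-a-b+V\log\frac{ab}{G_0(m)}.
\end{equation}
Thus $a$ and $b$ are bounded on $\{\theta\in\Theta:\Psi\ge0\}$. Since $ab\ge G_0(m)+c$, they are also bounded away from $0$, and $c$ is bounded. This set is therefore compact. It contains $\theta_0$, so $\Psi$ attains its maximum on $\Theta$.

{\bf Step 4: the maximum is positive and is not attained at $c=0$.} When $c=0$ we have $\hD(0)\hS(1)=\zeta$, so \eqref{eq:coer} gives
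\begin{equation}\label{eq:c0}
\Psi\le2-2\sqrt\zeta+V\log\zeta.
\end{equation}

Suppose first that $V>1$. By \eqref{eq:c0}, the largest value of $\Psi$ with $c=0$ is $2-2V+2V\log V>0$, attained at $\hS=VS$ and $\hD=VD$. Keep $a$ and $\zeta$ at these values, and take $c>0$. As $c\downarrow0$, both $u$ and $v$ tend to $V>1$ pointwise on $(0,1)$, so \eqref{eq:signs} forces $q\to0$ and $r\to1$. By Fatou's lemma and $\int_0^mf_b/(D^2S)=\infty$, the derivative \eqref{eq:d2} tends to $+\infty$. Hence $\Psi$ is strictly larger at small positive $c$.

Suppose next that $V\le1$. Then \eqref{eq:c0} gives $\Psi\le0$ when $c=0$, and it suffices to find a point with $\Psi>0$. By \eqref{eq:d1} and \eqref{eq:d3}, the smooth function $\Phi_0=\Phi_{\kappa_b,\kappa_a,V_0}$ vanishes at $\theta_0$ together with its gradient. In each case below, two normalizations determine $a$ and $b$ as smooth functions of $c$, with $\theta=\theta_0$ at $c=0$. Along such a curve $\Phi_0=O(c^2)$.

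If $x<\kappa_b$, normalize by $\zeta=1$ and $v(\kappa_a)=1$. Then $\kappa_a$ minimizes $S-\hS$ over $[0,1]$. Also $u\le u(\kappa_a)=1-c/G_c(\kappa_a)$ on $[0,\kappa_a]$, so $q=x$ and
\[
\Psi\ge\Phi_0+\int_x^{\kappa_b}(1-u)f_b\ge\Phi_0+\frac{c\,(F_b(\kappa_b)-F_b(x))}{G_c(\kappa_a)}.
\]
This is positive for small $c>0$. The case $y>\kappa_a$ is symmetric.

If $V>V_0$, normalize by $u(\kappa_b)=v(\kappa_a)=1$. Then $\kappa_b$ and $\kappa_a$ minimize $D-\hD$ and $S-\hS$ over $[0,1]$. Since $u(\kappa_a)v(\kappa_a)\ge1$, \eqref{eq:ident} gives $\zeta\ge1+c/G_0(\kappa_a)$. So $\Psi\ge\Phi_0+(V-V_0)\log\zeta>0$ for small $c>0$.

{\bf Step 5: first-order conditions.} Let $\theta$ be a maximizer, so that $c>0$, and let $q,r$ be the minimizers in \eqref{eq:Psi}. By \eqref{eq:d1}, $\hD(q)$ and $\hS(r)$ have a common value $W\ge V$, and $W=V$ if $\zeta>1$. By \eqref{eq:d3}, equation \eqref{eq:crit} holds. Its left side is positive, which forces $q<r$.

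Lemma~\ref{lm:crit}(2) now shows that \eqref{eq:prod} is an equality, so $W=\sqrt\zeta K(q,r)$. Equality therefore holds throughout \eqref{eq:weak}, and this proves \eqref{eq:opt}. Any triple attaining $I$ must give equality in \eqref{eq:weak} for this same $\theta$. The first equality identifies $q$ and $r$, and the last identifies $W$.
\end{proof}

Fix $\theta,q,r,W$ as in Proposition~\ref{prop:dual}. The functions $\hD,\hS$ and the law $\BQ$ are then those of Theorem~\ref{thm:cond}. In the typical case $\BQ=\BP$, and the conclusions of Lemma~\ref{lm:tilt} hold trivially with $Z_t=1$. In all cases $\hS(q)>0$ and $\hD(r)>0$.

\subsection{Martingales inside the window.}\label{sec:mart}

We work under $\BQ$. Call an order \emph{active} if it is a bid above $q$ or an ask below $r$. Active bids and active asks each arrive at rate $W$.

Following a construction in \cite{KY}, feed the active orders alone into an auxiliary \emph{window book}, which starts with infinitely many \emph{artificial} bids at $q$ and artificial asks at $r$. Index this book by the number $n$ of active arrivals. Let $\ell_b(n)$ and $\ell_a(n)$ count the artificial bids and asks removed so far. Let $H_n$ be the number of active orders waiting; they all lie in $(q,r)$.

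\begin{lemma}[Comparison]\label{lm:compare}
As long as $\ell_b=\ell_a=0$, the conjugate book makes the same trades as the window book. Its state consists of the active orders waiting in the window book and all inactive orders that have arrived.
\end{lemma}

\begin{proof}
We use induction on arrivals, and consider an arriving bid. All waiting asks lie above $q$, so an inactive bid joins the book. A bid in $(q,r)$ can match only an active ask, so it behaves alike in both books. A bid at or above $r$ that removes no artificial ask must remove the lowest active ask, and this is also the lowest ask of the conjugate book. Asks are symmetric.
\end{proof}

With $\phi,\psi$ as in \eqref{eq:phipsi}, put $\gamma=\phi(q)+\psi(r)$ and
\[
M_n=\sum_{\text{bids}}\phi(z)+\sum_{\text{asks}}\psi(z)-\phi(q)\ell_b(n)-\psi(r)\ell_a(n).
\]
Here and below, sums run over the active orders waiting in the window book. Let $R_n$ be the number of bids minus the number of asks among the first $n$ active arrivals, and define
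\[
\xi_n=(X_n,Y_n)=\big(M_n+\psi(r)R_n,\ M_n-\phi(q)R_n\big).
\]

\begin{lemma}[A planar martingale]\label{lm:mart}
The process $\xi$ is a martingale. There are constants $b_0,\eta>0$ such that its increments have norm at most $b_0$ and conditional covariance at least $\eta$ times the identity. Moreover,
\begin{equation}\label{eq:control}
\gamma\ell_b(n)\le\max_{k\le n}(-X_k),\qquad
\gamma\ell_a(n)\le\max_{k\le n}(-Y_k),\qquad
H_n\le C\big(|\xi_n|+\ell_b(n)+\ell_a(n)\big).
\end{equation}
Just after any step that removes an artificial order, one coordinate of $\xi$ is negative.
\end{lemma}

\begin{proof}
Let $\alpha\in(q,r]$ be the lowest ask in the window book, artificial or not. Given that the next order is a bid, $W$ times the expected increment of $M$ is
\[
-\int_q^\alpha\phi\hD'-\psi(\alpha)\hD(\alpha).
\]
This expression vanishes at $\alpha=q$. By Lemma~\ref{lm:crit}(1) we have $\phi+\psi=1/G_c$, so its derivative in $\alpha$ is
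\[
-(\phi+\psi)\hD'-\psi'\hD=\frac1{G_c}\cdot\frac{\hD Sf_b}{G_c}-\frac{\hD Sf_b}{G_c^2}=0.
\]
The same calculation applies to asks. Thus the increment of $M$ has mean zero given the past and the type of the next order. Since $R$ is a simple symmetric random walk, $(M,R)$ is a martingale whose increments are bounded and have conditionally uncorrelated coordinates.

Let $z_0=(q+r)/2$. In any state, either no ask lies below $z_0$ or no bid lies above $z_0$. In the first case a bid in $(q,z_0)$ joins the book and raises $M$ by at least $\phi(z_0)>0$. In the second an ask in $(z_0,r)$ raises $M$ by at least $\psi(z_0)>0$. So the conditional variance of the increment of $M$ is bounded below. The assertions about increments follow, because $\xi$ is an invertible linear image of $(M,R)$.

If $n_b$ active bids and $n_a$ active asks are waiting, then $R=n_b-n_a-\ell_b+\ell_a$. Hence
\[
X=\sum_{\text{bids}}\big(\phi(z)+\psi(r)\big)-\sum_{\text{asks}}\big(\psi(r)-\psi(z)\big)-\gamma\ell_b.
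\]
Just after an artificial bid is removed, the first sum is empty, and so $X\le-\gamma\ell_b<0$. Together with the symmetric argument for $Y$, this proves the first two bounds in \eqref{eq:control} and the final assertion.

Lastly, the dichotomy at $z_0$ gives
\[
\min(n_b,n_a)\,\min(\phi(z_0),\psi(z_0))\le M+\phi(q)\ell_b+\psi(r)\ell_a.
\]
Since $|n_b-n_a|\le|R|+\ell_b+\ell_a$, the third bound follows.
\end{proof}

\subsection{The window clears with polynomial probability.}

Say that the first $n$ active orders \emph{clear} if $\ell_b(n)=\ell_a(n)=H_n=0$. To make this happen we move $\xi$ out along the diagonal and back, through dyadic scales, as is customary for random walks confined to a cone.

\begin{proposition}[Clearing]\label{prop:clear}
There is $C<\infty$ such that, for all large even $n$, the first $n$ active orders clear with $\BQ$-probability at least $n^{-C}$.
\end{proposition}

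\begin{proof}
Let $U(\rho)$ be the closed disc of radius $\rho/4$ about $(\rho,\rho)$. Take $\rho_0=j_0\gamma$ for a large integer $j_0$, and put $\delta=\rho_0^{-2}\lfloor\rho_0^2/(1024b_0^2)\rfloor$. We choose $j_0$ so large that $\delta>0$ and $2b_0\le\eta\delta\rho_0$.

{\bf Step 1: one stage.} Let $\rho\ge\rho_0$, let $\rho'\in\{\rho/2,2\rho\}$, and let $k$ be an integer in $[\delta\rho^2,8\delta\rho^2]$. Suppose $\xi\in U(\rho)$ at some step. We claim that, with conditional probability at least $p=\frac14e^{-4/(\eta\delta)}$, the next $k$ steps remove no artificial order and end with $\xi\in U(\rho')$.

Let $d$ be the vector from the current position to $(\rho',\rho')$, so that $|d|\le2\rho$. Reweight each of the $k$ steps by the factor
\[
1+k^{-1}\langle\Sigma^{-1}d,\ \text{increment of }\xi\rangle,
\]
where $\Sigma$ is the conditional covariance of that step. This factor has conditional mean $1$, and it is nonnegative because $2\rho b_0/(\eta k)\le1$. Its conditional second moment is at most $1+4\rho^2/(\eta k^2)$. The product of the $k$ factors therefore has second moment at most $e^{4/(\eta\delta)}$.

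Under the reweighted law each increment has conditional mean $d/k$. By Doob's inequality, the reweighted probability that $\xi$ strays more than $\rho/8$ from its mean path is at most $64b_0^2k/\rho^2\le1/2$. By the Cauchy--Schwarz inequality, the original probability of staying within $\rho/8$ of that path is at least $p$.

On this event $\xi$ ends in $U(\rho')$, and both coordinates remain at least $\rho/2-\rho/8>0$. By Lemma~\ref{lm:mart}, no artificial order is removed. This proves the claim.

{\bf Step 2: beginning and end.} A bid joining close to $q$ changes $\xi$ by nearly $(\gamma,0)$, and an ask joining close to $r$ changes it by nearly $(0,\gamma)$. So with positive probability the first $2j_0$ orders all join the book and bring $\xi$ into $U(\rho_0)$.

By \eqref{eq:control}, there is an even constant $n_1$ such that $H\le n_1$ whenever $\xi\in U(\rho_0)$ and $\ell_b=\ell_a=0$. At an even step, $H$ is then even. From such a state, remove each waiting bid by an ask at or below $q$, and each waiting ask by a bid at or above $r$. Fill the rest of $n_1$ steps with pairs, each made of an ask in $(q,r)$ followed by a bid at or above $r$. This clears the book at exactly the $n_1$th step, and has probability bounded below.

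{\bf Step 3: concatenation.} Between the beginning and the end, use $2j$ stages passing through the scales
\[
\rho_0,\ 2\rho_0,\ \dots,\ 2^j\rho_0,\ \dots,\ 2\rho_0,\ \rho_0.
\]
Since $\delta\rho_0^2$ is an integer, their total length can be any integer in $[L_j,8L_j]$, where $L_j=\frac53\delta\rho_0^2(4^j-1)$. As $L_{j+1}\le5L_j$, these intervals cover all large integers. We can thus make the total length $n-2j_0-n_1$ with $j=O(\log n)$. The probability of clearing is then at least a constant times $p^{2j}$.
\end{proof}

\subsection{Proofs of the theorems.}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Part (3) is contained in Proposition~\ref{prop:dual}.

For (1), let $\tau$ be the infimum of the times $t'\ge t$ at which $E_{t'}$ occurs. By right continuity, $E_\tau$ occurs when $\tau<\infty$. The density $Z$ is a $\BQ$-martingale. Optional stopping and Lemma~\ref{lm:tilt}(2) give, for every $T$,
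\[
\BP(\tau\le T)=\BE_\BQ[Z_\tau;\tau\le T]\le e^{-It}.
\]
Now let $T\to\infty$.

For (2), let $n=\lceil Wt\rceil$. Let $\Gamma_t$ be the event that exactly $2n$ active orders arrive by time $t$ and that they clear. The number of active arrivals is Poisson with mean $2Wt$, and is independent of their types and prices. Stirling's formula and Proposition~\ref{prop:clear} therefore give $\BQ(\Gamma_t)\ge t^{-C}$ for large $t$.

On $\Gamma_t$, Lemma~\ref{lm:compare} shows that $N_t=n$, that every removed order was priced in $(q,r)$, and that only inactive orders remain. Hence $E_t$ occurs. By Lemma~\ref{lm:tilt}(3) and \eqref{eq:opt},
\[
Z_t=e^{-\Delta t}\zeta^{-n}\ge\zeta^{-1}e^{-(\Delta+W\log\zeta)t}=\zeta^{-1}e^{-It}.
\]
Thus $\BP(E_t)=\BE_\BQ[Z_t;E_t]\ge\zeta^{-1}t^{-C}e^{-It}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
The statements about $c$ follow from Proposition~\ref{prop:dual} and Lemma~\ref{lm:crit}(2). Lemma~\ref{lm:tilt}(2) gives $\BP(\Gamma\cap E_t)\le e^{-It}\BQ(\Gamma)$. Dividing by the lower bound on $\BP(E_t)$ proves (1).

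By (1), part (2) follows if, for each $C'$, the stated estimates hold under $\BQ$ with a suitable constant, outside an event of probability $t^{-C'}$. Outside such an event, the following quantities are $O(\sqrt{t\log t})$, uniformly in $t'\le t$ and $z$:
\begin{itemize}
\item the deviations from their means of the numbers of active orders, of inactive bids below $z$, and of inactive asks above $z$ that arrive by time $t'$;
\item the maximum of $|\xi_n|$ over $n\le3Wt$.
\end{itemize}
For the first, apply Poisson tail bounds on a grid of mesh $1/t$ in $(t',z)$, and interpolate by monotonicity. For the second, apply Azuma's inequality. By \eqref{eq:control}, $\ell_b$, $\ell_a$ and $H$ are then also $O(\sqrt{t\log t})$ up to time $t$.

Delete from the arrival sequence the $\ell_b+\ell_a$ orders that removed artificial orders. This does not change the active orders waiting in the window book, and Lemma~\ref{lm:compare} applies to the reduced sequence. By Lemma~\ref{lm:one}, the conjugate book at any time $t'\le t$ therefore differs from the set of inactive arrivals by at most $H+\ell_b+\ell_a$ orders. This gives the estimates for $B_{t'}$ and $A_{t'}$. The estimate for $N_{t'}$ follows, since $2N_{t'}$ is the number of arrivals minus the number of waiting orders.
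\end{proof}

\begin{remark}[The thresholds]\label{rem:thresholds}
Theorem~\ref{thm:rate} gives $\liminf\beta_t\ge\kappa_b$ almost surely. Theorem~\ref{thm:cond} with $(x,y,V)=(1,0,0)$ shows that $B_t(\kappa_b,1)/t\to0$ in probability. This rules out $\liminf\beta_t>\kappa_b$, since on that event bids just above $\kappa_b$ accumulate linearly. Hence $\liminf\beta_t=\kappa_b$, and likewise $\limsup\alpha_t=\kappa_a$. So these are the thresholds of \cite{KY}.
\end{remark}

\subsection{Proofs of the corollaries.}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
For (1), use Theorem~\ref{thm:rate}(1) on each side of the book for the upper bound, and Theorem~\ref{thm:rate}(2) at time $t+1$ for the lower bound.

For (2), the extra bid can be matched only if, in the book without it, $\beta_{t'}\le x$ for some $t'\ge t$. Conversely, if $\beta_t\le x$, then with probability at least $S(x)/2$ it is matched at once or by the next arrival. Now apply Theorem~\ref{thm:rate}.

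For (3), Proposition~\ref{prop:dual} expresses $I(x,y,0)$ as a supremum of continuous functions of $(x,y)$, so it is lower semicontinuous. A small neighbourhood of $(x,y)$ lies in $\{\beta\le(x+\epsilon)\wedge1,\ \alpha\ge(y-\epsilon)\vee0\}$. Theorem~\ref{thm:rate}(1) and compactness then give the upper bound for closed sets.

For the lower bound, suppose $\beta_{t-1}\le x\le y\le\alpha_{t-1}$. With probability bounded below, the only arrivals in the next unit of time are a bid just below $x$ (omitted if $x=0$) and an ask just above $y$ (omitted if $y=1$). These place $(\beta_t,\alpha_t)$ in any prescribed neighbourhood of $(x,y)$.

For (4), take $(x,y,V)=(0,1,0)$, and write $K=K(0,1)$. Then $(q,r)=(0,1)$, $\zeta=1$, $W=K$ and $\Delta=2-2K$, and all orders are active. Consider the event that exactly $n$ orders arrive by time $t$ and leave the book empty. On this event $Z_t=e^{-\Delta t}$ if the orders clear. Otherwise $Z_t=0$, because the first order to remove an artificial one has price $0$ or $1$ and joins the conjugate book. Hence
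\[
e^{-2t}\frac{(2t)^n}{n!}\,p_n=e^{-(2-2K)t}\,e^{-2Kt}\frac{(2Kt)^n}{n!}\,\BQ(\text{the first $n$ orders clear}).
\]
So $p_n$ is $K^n$ times the probability estimated in Proposition~\ref{prop:clear}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unif}]
Let $q=(1-w)/2$, $r=(1+w)/2$ and $s^2=1+4c$. By the symmetry of $G_c$ about $m=1/2$, the logarithm of the expression in \eqref{eq:K} is
\[
\log\frac{s^2-w^2}{4}+\frac2s\artanh\frac ws.
\]
Its derivative in $s$ vanishes exactly when \eqref{eq:s} holds. The window strictly contains $(\kappa,1-\kappa)$, so $1/G_c(m)-\phi(m)-\psi(m)$ is negative for small $c>0$. It is positive for large $c$. By Lemma~\ref{lm:crit}, there is a unique solution $s>1$, and $K(q,r)=K_w$.

Use this value of $c$, and take $a=b$. Then $\hS(z)=\hD(1-z)$ and $u(z)=v(1-z)$, and \eqref{eq:prod} gives $\hD(q)=\hS(r)=\sqrt\zeta K_w$. Note also that
\begin{equation}\label{eq:uq}
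u(q)^2=u(q)v(r)\le u(r)v(r)<\zeta.
\end{equation}

For (1), take $\zeta=1$ and $V=0$. For any $x,y$ we then have $\Psi=\chi(x)+\chi(1-y)$, where $\chi(x)=\min_{[0,x]}(D-\hD)$. Since $\chi'=\min(u-1,0)$, the function $\chi$ is convex and $1$-Lipschitz. By \eqref{eq:uq}, $u(q)<1$, so
\[
2\chi(q)=1+w-2K_w=J(q,r,K_w).
\]
By \eqref{eq:weak} this number equals $I(q,r,0)$, and Theorem~\ref{thm:rate}(2) gives the lower bound.

For large $t$, the event $\{\alpha_t-\beta_t\ge w\}$ is covered by $O(t)$ events of the form $\{\beta_t\le x,\ \alpha_t\ge x+w-1/t\}$. For each of them convexity gives $\Psi\ge2\chi(q+1/(2t))\ge2\chi(q)-1/t$. Lemma~\ref{lm:tilt}(2) now gives the upper bound.

For (2), choose $a=b$ so that $u(q)=v(r)=1$. Then $\zeta>1$ by \eqref{eq:uq}, and $q,r$ are the minimizers in \eqref{eq:Psi} for $x=1$ and $y=0$. By \eqref{eq:ident}, $\hD(q)=u(q)G_c(q)/S(q)=V$. So equality holds throughout \eqref{eq:weak} with $W=V$, and $I(1,0,V)=J(q,r,V)$.

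For (3), put $w=1$. Then \eqref{eq:s} reads $\artanh(1/s)=s$, and $2K_1=e\lambda$ with $\lambda=\sqrt{s^2-1}$. The equation for $s$ is equivalent to $\lambda\exp\sqrt{1+\lambda^2}=1+\sqrt{1+\lambda^2}$, which defines the Laplace limit. When $f_a=f_b$, the substitution $z\mapsto F_a(z)$ in \eqref{eq:K} reduces to the uniform case.
\end{proof}

\section{Discussion.}\label{sec:disc}

\subsection{How a crash happens.}

Condition only on $\beta_t\le x$, where $x<\kappa_b$. Since $V=0$, Proposition~\ref{prop:dual} gives $\zeta=1$. Since $r>q\ge0=y$, the point $r$ is an interior minimizer in \eqref{eq:Psi}, so $v(r)=1$. It follows that $u<1<v$ on $(0,r)$, and hence that $q=x$. The pair $(c,r)$ satisfies \eqref{eq:crit} together with
\[
K(x,r)=W=S(r)+\frac{c}{D(r)}.
\]

By Theorem~\ref{thm:cond}, the bids between $x$ and $\kappa_b$ are not swept away by a late burst of selling. They never accumulate on the scale of $t$. From the start the market behaves as a book with thresholds $x$ and $r$, in which too few bids and too many asks join at each price between them.

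The other side of the market moves too, although the event does not mention it. For uniform prices and $x=0$, which is the event that no bids are waiting, numerical solution gives $I\approx0.07$, $r\approx0.67$ and $W\approx0.80$. The usual values of $r$ and $W$ are both about $0.78$. So the ask threshold falls substantially, while the volume changes very little.

\subsection{The orders at prices $0$ and $1$.}

The change of measure acts on the path of the book, which does not record the price of an order matched on arrival. This is why the conjugate book can have orders at prices $0$ and $1$ although the original has none. These orders only increase the rates at which the best quotes are removed. Given the path of the book, the prices of the orders matched on arrival keep their original conditional laws, whether or not we condition on $E_t$.

\subsection{What remains open.}

We have not identified the power of $t$ in Theorem~\ref{thm:rate}. Nor have we treated events that call for an unusually narrow trading range, such as a low volume or a long wait for a bid above $\kappa_b$. The formulas \eqref{eq:conj} make sense for $c<0$ on subintervals where $G_c>0$, and are natural candidates there. However, $u$ is then decreasing, so the inequalities used in Lemma~\ref{lm:tilt} fail and a different upper bound would be needed.

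\begin{thebibliography}{10}

\bibitem{Finch}
S.~R. Finch.
\newblock {\em Mathematical Constants}, Section 4.8.
\newblock Cambridge University Press, 2003.

\bibitem{GRZ}
X.~Guo, Z.~Ruan, and L.~Zhu.
\newblock Dynamics of order positions and related queues in a limit order book.
\newblock arXiv:1505.04810, 2015.

\bibitem{KY}
F.~Kelly and E.~Yudovina.
\newblock A {M}arkov model of a limit order book: thresholds, recurrence, and trading strategies.
\newblock {\em Mathematics of Operations Research}, 43:181--203, 2018. arXiv:1504.00579.

\bibitem{Luckock}
H.~Luckock.
\newblock A steady-state model of the continuous double auction.
\newblock {\em Quantitative Finance}, 3:385--404, 2003.

\bibitem{Plackova}
J.~Pla{\v c}kov{\'a}.
\newblock {\em Shluky volatility a dynamika popt{\'a}vky a nab{\'i}dky}.
\newblock Master's thesis, Charles University, Prague, 2011.

\bibitem{RLY}
H.~Rojas, A.~Logachov, and A.~Yambartsev.
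\newblock Order book dynamics with liquidity fluctuations: limit theorems and large deviations.
\newblock arXiv:2004.10632, 2020.

\bibitem{SW}
A.~Shwartz and A.~Weiss.
\newblock {\em Large Deviations for Performance Analysis}.
\newblock Chapman and Hall, 1995.

\bibitem{Stigler}
G.~Stigler.
\newblock Public regulation of the securities markets.
\newblock {\em The Journal of Business}, 37:117--142, 1964.

\bibitem{Swart}
J.~M. Swart.
\newblock Rigorous results for the {S}tigler--{L}uckock model for the evolution of an order book.
\newblock {\em Annals of Applied Probability}, 28:1491--1535, 2018. arXiv:1605.01551.

\bibitem{Yudovina}
E.~Yudovina.
\newblock A simple model of a limit order book.
\newblock arXiv:1205.7017, 2012.

\end{thebibliography}

\end{document}
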